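# Weight Decay Caps Symmetry Breaking on Every Dataset

Claude

*Autonomous unpublished manuscript*

## Abstract

Weight decay makes the neurons of a wide layer coincide, and the number that stay distinct measures how much permutation symmetry training has broken. Known bounds on this number grow with the training set or the input dimension. We ask whether a rich enough dataset can make it arbitrarily large while the weight decay $\gamma$ stays fixed. For a two-layer network with one output and a bounded analytic activation such as $\tanh$, it cannot. On normalized data, every critical point has at most $M(\gamma)$ distinct neurons, whatever the width, dimension, sample size and labels. No nondegeneracy is assumed, and there are versions for approximate critical points and for deep networks. The cap does not come from a minimal distance between neurons. It comes from the fact that a closed curve cannot cross a hyperplane exactly once. It is also very large: for $\tanh$, $M(\gamma)\ge\exp(\gamma^{-c})$, even among global minimizers that are unique up to symmetry.

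## 1 Introduction

Ziyin, Xu, Poggio and Chuang [1] propose to measure the complexity of a trained network by the parameter symmetry it breaks. For the permutation symmetry of a layer, this amounts to counting distinct neurons. Two of their proposals pull this count in opposite directions:

- **Adaptation**: by their Complexity Hypothesis, a more complex target leads to a less symmetric network.
- **Quantization**: by their Space Quantization Conjecture, regularization keeps distinct neurons apart, so only finitely many survive at any width. Under a scaling hypothesis on the loss, they derive a bound polynomial in $1/\gamma$.

Existing counts fix the data and let the width grow. We let the data vary as well. If the weight decay is fixed, and an adversary may add samples, add input dimensions and choose the labels, can it break an unlimited amount of symmetry?

> **Answer:** For a tanh layer that feeds one output, the weight decay alone caps the number of distinct neurons. The cap is at least exponential in a power of $1/\gamma$.

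Three results make this precise:

- *Finiteness*: one bound covers all datasets, dimensions, widths and critical points (Section 3).
- *Size*: a global minimizer can need exponentially many distinct neurons, all arbitrarily close together (Section 4).
- *Conditioning*: at a nondegenerate local minimum, a polynomial bound holds up to a term logarithmic in the smallest Hessian eigenvalue (Section 4).

Section 2 sets up the problem. Section 5 explains the two main arguments, and Section 6 discusses their limits. All proofs are in the appendix.

## 2 Symmetry Breaking in a Hidden Layer

A network of width $N$ has neurons $\theta_i=(a_i,w_i)\in\mathbb R\times\mathbb R^d$. Its output and loss are

$$f_\theta(x)=\sum_{i=1}^N a_i\,\sigma(w_i\cdot x),\qquad L(\theta)=\frac12\,\mathbb E\,(y-f_\theta(x))^2+\frac\gamma2|\theta|^2 .$$

Hidden biases are included by making one input coordinate constant.

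**Definition 1.** A *task* is a law of $(x,y)$ with $|x|\le1$ and $\mathbb E y^2\le1$. It may be a finite sample or a population. An activation $\sigma:\mathbb R\to\mathbb R$ is *admissible* if it extends to a bounded holomorphic function on a strip around the real axis.

The functions $\tanh$, $\operatorname{erf}$, $\arctan$, $\sin$ and the logistic sigmoid are admissible.

**Definition 2.** Let $D(\theta)$ be the number of distinct vectors among $\theta_1,\dots,\theta_N$. The *symmetry-breaking cap* $M(\gamma)$ is the supremum of $D(\theta)$ over all dimensions, widths, tasks and critical points of $L$.

Thus $D$ is the zero-threshold version of the degree of symmetry breaking in Ref. [1].

It is standard that all neurons feel a common potential (see, for example, Ref. [3]). Let $r=y-f_\theta(x)$, and define a signed measure $\nu$ by $\int\phi\,d\nu=\gamma^{-1}\mathbb E[r\,\phi(x)]$. Put

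$$g_\nu(w)=\int\sigma(w\cdot x)\,d\nu(x),\qquad V_\nu(a,w)=\tfrac12(a^2+|w|^2)-a\,g_\nu(w).$$

Then $\nabla_{\theta_i}L=\gamma\nabla V_\nu(\theta_i)$. At a critical point, every neuron therefore solves

$$a=g_\nu(w),\qquad w=a\,\nabla g_\nu(w).\tag{1}$$

Multiplying the first equation by $a_i$ and summing gives $\gamma\sum_i a_i^2=\mathbb E[rf_\theta]$. In particular $\mathbb E[rf_\theta]\ge0$. Since $y=r+f_\theta$, we obtain

$$\gamma\sum_i a_i^2\le\tfrac14,\qquad \mathbb E r^2\le1 .\tag{2}$$

**Example:** Eq. (2) limits the number of large neurons, but not the number of small ones. Take $\sigma=\tanh$, $x=\pm1$, $y=x$ and $\gamma<1$, and minimize $L$ over networks whose $N$ neurons are all equal. The minimizer is nonzero, and by symmetry it is a critical point of $L$. Its $N$ neurons have size $O(N^{-1/2})$. The number of *nonzero* neurons is therefore unbounded, and the question is how many different values the small neurons can take.

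## 3 Data Cannot Break Unlimited Symmetry

Weight decay is known to favor identical neurons [2], and several counts are available. For $\ell_1$ penalties on $n$ samples, some minimizer uses at most $n+1$ features [4]. For ReLU networks, finiteness results rest on the finitely many activation patterns of the training inputs [5, 6, 7]. For analytic activations, the closest result is Proposition 3.4(i) of Tansley and Cartis [3]. It bounds $D(\theta)$ in terms of $n$, $d$ and $\sigma$, provided that every neuron is a nondegenerate critical point of the potential.

These bounds do not depend on $\gamma$, but they depend on the sample size and say nothing about a population loss. Finite networks on infinite data have been obtained by replacing weight decay with a nonconvex penalty [8]. Ordinary weight decay turns out to be enough.

**Theorem 1.** *For every admissible $\sigma$ and every $\gamma>0$, there are finite constants $M$ and $C$, depending on nothing else, such that the following hold for every dimension, width and task.*

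1. *Every critical point of $L$ has at most $M$ distinct neurons.*
2. *If $L(\theta)\le1$ and $|\nabla L(\theta)|\le\varepsilon\le1$, the neurons fall into at most $M$ groups, each of diameter at most $C\varepsilon^{1/M}$.*

Merging equal neurons shows that every critical point computes exactly the same function as a network of width $M$. The second part applies at finite training time. Along a gradient flow started with $L\le1$, we have $\int|\nabla L|^2dt\le1$. So for $T\ge1$ one can take $\varepsilon=T^{-1/4}$ at all but a fraction $T^{-1/2}$ of the times in $[0,T]$.

**Depth and Several Outputs.** In a general layer, a neuron consists of its incoming weights, its bias and a *vector* of outgoing weights. The cap then holds along each outgoing direction.

**Theorem 2.** *Consider a fully connected network with an admissible activation satisfying $\sigma(0)=0$, inputs $|x|\le1$, squared or cross-entropy loss, and weight decay $\gamma$ on all weights and biases. At a critical point with regularized loss at most $1$, take any hidden layer and any line through the origin. At most $M$ distinct neurons of that layer have their outgoing vector on that line. The constant $M$ depends only on $\gamma$, $\sigma$ and the depth.*

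In particular, if the network has one output, its last hidden layer has at most $M$ distinct neurons, whatever the widths of all the layers.

## 4 The Cap Is at Least Exponential

The packing picture of Ref. [1] suggests that $M(\gamma)$ should be a power of $1/\gamma$, and that it should be enforced by a gap between neurons. Neither is the case.

**Theorem 3.** (Informal) *Let $\sigma=\tanh$ and let $\gamma$ be small. There is a finitely supported task on which every sufficiently wide network has a unique global minimizer up to symmetry, and this minimizer has at least $\exp(\gamma^{-c})$ distinct neurons. Here $c>0$ is an absolute constant. With $\gamma$ fixed, the task can be chosen so that these neurons lie in an arbitrarily small ball.*

Together with Theorem 1, this gives for $\tanh$ and small $\gamma$

$$\exp(\gamma^{-c})\le M(\gamma)<\infty .$$

The input dimension in the construction is polynomial in $1/\gamma$, so no bound polynomial in both $d$ and $1/\gamma$ is possible. The polynomial bound of Ref. [1] is conditional, and our example shows that some condition is needed. The next result gives one that can be checked on a trained network.

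**Theorem 4.** *Let $\sigma$ be admissible and $\gamma\le1$. If $\theta$ is a critical point with $\nabla^2L(\theta)\succeq\lambda I$ for some $0<\lambda\le1$, then*

$$D(\theta)\le C_\sigma\left(\gamma^{-3}+\log\frac1\lambda\right).$$

Exponentially many distinct neurons therefore require a doubly exponentially flat minimum.

## 5 Mechanism and Design

**Mechanism:** For small $a$, the second equation in (1) has a unique solution $w_\nu(a)$. All small neurons thus lie on one analytic arc through the origin, in any input dimension. They sit at the zeros of the scalar function

$$h_\nu(a)=a-g_\nu(w_\nu(a)).$$

Suppose a sequence of tasks produced more and more zeros. In a limiting problem, posed in Hilbert space, the whole arc would solve (1). An analytic curve cannot end, and boundedness of $\sigma$ prevents it from escaping to infinity. It must therefore close up. It crosses the hyperplane $a=0$ at the origin, so it must cross again. But $a=0$ forces $w=0$, and only one arc passes through the origin. This contradiction gives the cap.

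The continuation of analytic solution curves is the basis of the global bifurcation theory of Dancer [9] and of Buffoni and Toland [10]. Counting atoms by the zeros of a holomorphic function is an idea used by Polyanskiy and Wu for one-dimensional mixtures [11].

**Design:** The obstruction is global, and it can be postponed to a very high order. If $u(w)$ is a unit vector and $g(w)=w\cdot u(w)$, then $V=\frac12|w-a\,u(w)|^2$ vanishes on a whole arc. We choose $u$ so that $d$ coordinates of this arc are $t,t^3,t^7,\dots,t^{2^d-1}$. Such chains of powers are the classical source of exponentially large Łojasiewicz exponents [12].

No dataset realizes this $g$ exactly. Along the arc, however, monomials of degree $O(d)$ control exponentially many Taylor coefficients. We use them to correct the realization error and to place exponentially many zeros. The potential then certifies global optimality, as dual certificates do in sparse recovery [13].

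## 6 Outlook and Alternative Readings

At fixed weight decay, the symmetry class of a tanh layer with one output can adapt to the target only up to a ceiling. Our proof of the ceiling uses compactness and gives no formula for it. The true growth of $M(\gamma)$ remains open.

**The cap may be a local property of the activation:** Analyticity alone is not enough. Swish and GELU satisfy $\sigma(z)-\sigma(-z)=z$. With $x$ uniform on $\{\pm1\}$ and residual $r=2\gamma x$, we get $g_\nu(w)=w$, so every neuron with $a=w$ solves (1). Take any number of sufficiently small such neurons and set $y=f_\theta+r$. For $\gamma<1/2$ this is a task, and so $M(\gamma)=\infty$.

**The outgoing directions may be capped as well:** The line in Theorem 2 cannot be dropped. Take $\tanh$, two outputs, $x$ uniform on the unit circle and $r=k\gamma x$. Let $\chi(s)=\mathbb E[x_1\tanh(sx_1)]$. For every unit vector $e$, the neuron $(k\chi(s)e,\,se)$ is stationary when $k^2\chi(s)\chi'(s)=s$. As $s\to0$, this gives $k\to2$. For $\gamma<1/2$, setting $y=f_\theta+r$ again yields critical points with arbitrarily many distinct neurons.

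**The exponential examples may be atypical:** They are finely tuned, and their minimizers have small output. Theorem 4 shows that any such example is extremely ill-conditioned. They show what a worst-case theory must allow, and they are compatible with small counts in experiments.

## Appendix A: Theory

Dot products are extended bilinearly to complex vectors, $|\cdot|$ is the Hermitian norm, and $\|\nu\|$ is the total variation of $\nu$.

### A.1 Small Neurons Lie on One Arc

Fix $\beta\in(0,1]$ and $S\ge1$ such that $|\sigma|,|\sigma'|,|\sigma''|\le S$ on $|\operatorname{Im}z|\le\beta$. Fix $B\ge1$, and put

$$A=BS,\qquad \rho=\frac{\beta}{2A}.$$

We regard each $\mathbb R^d$ as a subspace of the real Hilbert space $\ell^2$. Let $\mathbb B$ be the closed unit ball of $\ell^2$ with the weak topology, which is compact and metrizable. Let $\nu$ be a signed Borel measure on $\mathbb B$ with $\|\nu\|\le B$. The maps $g_\nu$ and

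$$\nabla g_\nu(w)=\int\sigma'(w\cdot x)\,x\,d\nu(x)$$

are holomorphic, bounded by $A$, and $A$-Lipschitz on the tube $|\operatorname{Im}w|\le\beta$.

For complex $|a|\le\rho$, the map $w\mapsto a\nabla g_\nu(w)$ is a $\frac12$-contraction of the complex ball $|w|\le\beta$. Its fixed point $w_\nu(a)$ is a uniform limit of iterates, so it is continuous on the closed disc and holomorphic inside. The same holds for

$$h_\nu(a)=a-g_\nu(w_\nu(a)),\qquad |h_\nu|\le2A .$$

For real $|a|\le\rho$, the map is also a $\frac12$-contraction of the whole real space. Hence, for real $w$ and $a,a'\in[-\rho,\rho]$,

$$|w-w_\nu(a)|\le2|w-a\nabla g_\nu(w)|,\qquad |w_\nu(a)-w_\nu(a')|\le2A|a-a'|.\tag{3}$$

In particular, the real solutions of (1) with $|a|\le\rho$ are exactly the points $(a,w_\nu(a))$ with $h_\nu(a)=0$.

The positive operator $\Sigma_\nu=\int x\otimes x\,d|\nu|$ has trace at most $B$. If $W_k$ is spanned by its $k$ leading eigenvectors, then

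$$\int(v\cdot x)^2\,d|\nu|\le\frac Bk|v|^2\qquad\text{for real }v\perp W_k.\tag{4}$$

### A.2 The Arc Is Never Entirely Stationary

We use two standard facts about complex analytic sets [14, §§5–6]. First, irreducible components have pure dimension, and a smooth point lies on exactly one of them. Second, an analytic set $Y$ of pure dimension one has a normalization, unique up to isomorphism. This is a proper finite holomorphic map from a Riemann surface onto $Y$ that is biholomorphic over the smooth points.

**Lemma 1.** *Let $F$ be a real-analytic map on an open set $U\subset\mathbb R\times\mathbb R^k$, with coordinates $(a,u)$. Suppose that its zero set $Z$ is compact and contains the origin. Suppose also that, near the origin, the complex zeros of $F$ form the graph of a holomorphic function $u(a)$. Then $Z$ contains a second point with $a=0$.*

*Proof.* Extend $F$ holomorphically to a conjugation-invariant open set $\Omega\subset\mathbb C^{1+k}$ whose set of real points is $U$, with $F(\bar z)=\overline{F(z)}$. Let $Y$ be the irreducible component of $F^{-1}(0)$ through the origin. It has pure dimension one. Being the only component through the origin, it is invariant under conjugation.

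Let $\pi:\tilde Y\to Y$ be the normalization. By uniqueness, conjugation lifts to an antiholomorphic involution of $\tilde Y$. Near a fixed point, such an involution is complex conjugation in a suitable coordinate. Its fixed set $\Gamma$ is therefore a closed one-dimensional real submanifold without boundary. Since $\Gamma\subset\pi^{-1}(Z)$ and $\pi$ is proper, $\Gamma$ is compact. Hence it is a union of circles.

The origin has a single preimage $o$, which must lie in $\Gamma$. Near $o$, the function $a\circ\pi$ is a coordinate in which the involution is conjugation. On the circle through $o$, this function is thus real and changes sign at $o$. It must vanish at another point $o'$ of that circle. Then $\pi(o')\in Z$ has $a=0$ and is not the origin. ∎

**Lemma 2.** *For every signed measure $\nu$ on $\mathbb B$ with $\|\nu\|\le B$, the function $h_\nu$ is not identically zero.*

*Proof.* We first reduce (1) to finitely many variables. Choose $k\ge2A(A+1)$. Let $\Pi$ be the projection onto $W_k^\perp$, and let $U=(-A-1,A+1)\times W_k$. For $u\in W_k$ and $v,v',e\in W_k^\perp$, Cauchy–Schwarz and (4) give

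$$\big|e\cdot\big(\nabla g_\nu(u+v)-\nabla g_\nu(u+v')\big)\big|\le\frac Ak\,|e|\,|v-v'|.$$

For $(a,u)\in U$, the map $v\mapsto a\,\Pi\nabla g_\nu(u+v)$ is therefore a $\frac12$-contraction of $W_k^\perp$. Its fixed point $v(a,u)$ is real-analytic, by the analytic implicit function theorem in Banach spaces [10]. With $w=u+v(a,u)$, define

$$F(a,u)=\big(a-g_\nu(w),\ \ u-a(I-\Pi)\nabla g_\nu(w)\big).$$

At a zero of $F$, the pair $(a,w)$ solves (1). So $|a|\le A$ and $|u|\le A^2$, and the zero set of $F$ in $U$ is compact. A zero with $a=0$ also has $u=0$.

At $a=0$, the second block of $F$ equals $u$. Its complex zeros near the origin thus form a holomorphic graph $u(a)$, which is real for real $a$. At the real points of this graph we have $w=w_\nu(a)$, so the first block of $F$ equals $h_\nu(a)$.

If $h_\nu\equiv0$, the first block vanishes on the whole complex graph. Lemma 1 then gives a second zero with $a=0$, which is impossible. ∎

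### A.3 Uniformity in the Data and the Dimension

**Lemma 3.** *There is $c_0=c_0(B,\sigma)\in(0,1)$ such that, for every $d$ and every signed measure $\nu$ on the unit ball of $\mathbb R^d$ with $\|\nu\|\le B$,*

$$\max_{a\in[-\rho/4,\,\rho/4]}|h_\nu(a)|\ge c_0 .$$

*Proof.* Otherwise there are measures $\nu_n$, in dimensions $d_n$, with $h_{\nu_n}\to0$ on this interval. Rotating a measure does not change $h$. We may therefore assume that each $\Sigma_{\nu_n}$ is diagonal with nonincreasing entries. After passing to a subsequence, $\nu_n$ converges weak-$*$ to a measure $\nu$ on $\mathbb B$ with $\|\nu\|\le B$.

Fix $a$ in the interval, and put $w_n=w_{\nu_n}(a)$. Let $e$ be a unit vector whose first $k$ coordinates vanish. By (4),

$$|e\cdot w_n|\le\rho S\int|e\cdot x|\,d|\nu_n|\le\frac{\rho A}{\sqrt k}.$$

The bounded sequence $w_n$ thus has uniformly small tails, so a subsequence converges in norm to some $w$.

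Along this subsequence, $\sigma(w_n\cdot x)\to\sigma(w\cdot x)$ and $\sigma'(w_n\cdot x)x_j\to\sigma'(w\cdot x)x_j$, uniformly on $\mathbb B$, for each coordinate $j$. The limits are weakly continuous in $x$. We may therefore pass to the limit in the integrals, obtaining $w=a\nabla g_\nu(w)$ and $a=g_\nu(w)$.

Hence $h_\nu$ vanishes on the interval, and so identically. This contradicts Lemma 2. ∎

**Lemma 4.** *There are $m_0\ge1$ and $c>0$, depending only on $B$ and $\sigma$, with the following property. For every $\nu$ as in Lemma 3, there is a set $\Lambda\subset\mathbb C$ of at most $m_0+1$ points such that*

$$|h_\nu(a)|\ge c\,\operatorname{dist}(a,\Lambda)^{m_0}\qquad\text{for }|a|\le\rho/4 .$$

*Proof.* List the zeros $\alpha_1,\dots,\alpha_l$ of $h_\nu$ in $|a|\le\rho/2$ with multiplicity, and write

$$h_\nu(a)=\tilde h(a)\prod_{j=1}^l\frac{\rho(a-\alpha_j)}{\rho^2-\bar\alpha_ja}.$$

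Each factor in the product has modulus one on $|a|=\rho$, so $|\tilde h|\le2A$. Each has modulus at most $4/5$ on $|a|\le\rho/2$. Therefore

$$|h_\nu(a)|\le2A\,(4/5)^l\qquad\text{for }|a|\le\rho/2.\tag{5}$$

By Lemma 3, $l\le m_0:=\lceil\log(2A/c_0)/\log(5/4)\rceil$.

The function $\log(2A/|\tilde h|)$ is nonnegative and harmonic on $|a|<\rho/2$. It is at most $\log(2A/c_0)$ at some point of $|a|\le\rho/4$. By Harnack's inequality, it is at most $9\log(2A/c_0)$ on that whole smaller disc. This bounds $|\tilde h|$ from below.

Let $\Lambda=\{0,\alpha_1,\dots,\alpha_l\}$. On the smaller disc, each factor has modulus at least $\operatorname{dist}(a,\Lambda)/(2\rho)$, and this number is at most one. Since $l\le m_0$, the claim follows. ∎

### A.4 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* In both parts we have $\mathbb Er^2\le2$ and $\gamma\sum_ia_i^2\le2$. This follows from (2) in part 1 and from $L\le1$ in part 2. We treat part 1 as the case $\varepsilon=0$.

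The measure $\nu$ of Section 2 satisfies $\|\nu\|\le B:=\max(1,2/\gamma)$. At most $32/(\gamma\rho^2)$ neurons have $|a_i|>\rho/4$. Give each of these its own group.

For any other neuron, $|\nabla V_\nu(\theta_i)|\le\varepsilon/\gamma$ and (3) give

$$|w_i-w_\nu(a_i)|\le2\varepsilon/\gamma,\qquad |h_\nu(a_i)|\le(1+2A)\,\varepsilon/\gamma .$$

By Lemma 4, $a_i$ is within $C\varepsilon^{1/m_0}$ of $\Lambda$. Group these neurons by a nearest point of $\Lambda$. By the second inequality in (3), each group has diameter at most $C'\varepsilon^{1/m_0}$. The theorem follows with $M=m_0+1+\lceil32/(\gamma\rho^2)\rceil$. ∎

*Proof of Theorem 2.* Let $z(x)$ be the input of the layer, with a $1$ appended for the bias. Let $\mathbf r(x,y)$ be minus the gradient of the sample loss with respect to the preactivations of the next layer.

The loss bound gives $|\theta|^2\le2/\gamma$, which bounds the operator norm of every weight matrix. For either loss, the gradient with respect to the network output has mean norm at most $\sqrt2$. We also have $|\sigma(s)|\le S|s|$ and $|\sigma'|\le S$. Forward and backward propagation therefore give $|z|\le R_0$ and $\mathbb E|\mathbf r|\le\gamma B$, where $R_0,B\ge1$ depend only on $\gamma$, $\sigma$ and the depth.

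Let $e$ be a unit vector spanning the line. A neuron with outgoing vector $ae$ and incoming weights $w$ satisfies

$$\gamma a=\mathbb E[(e\cdot\mathbf r)\,\sigma(w\cdot z)],\qquad \gamma w=a\,\mathbb E[(e\cdot\mathbf r)\,\sigma'(w\cdot z)\,z].$$

This is system (1) for the admissible activation $\sigma(R_0\,\cdot)$ and the measure defined by $\int\phi\,d\nu=\gamma^{-1}\mathbb E[(e\cdot\mathbf r)\,\phi(z/R_0)]$. We have $\|\nu\|\le B$, and the sum of $a^2$ over these neurons is at most $2/\gamma$. The preceding count applies. ∎

### A.5 Formal Statement and Proof of Theorem 3

**Theorem 3.** *Let $\sigma=\tanh$. There are absolute constants $d_0$ and $c_1>0$ such that the following holds for $d\ge d_0$, $0<\gamma\le c_1d^{-80}$ and $\tau>0$. There exist a finitely supported task in dimension $d+1$ and $m=2^{d-3}$ neurons $\vartheta_1,\dots,\vartheta_m$ with distinct norms in $(0,\tau)$. For every $N\ge m$, the global minimizers of $L$ are exactly the networks obtained from*

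$$\theta^*=(\vartheta_1,\dots,\vartheta_m,0,\dots,0)$$

*by permuting neurons and changing their signs.*

Taking $d=\lfloor(c_1/\gamma)^{1/80}\rfloor$ gives the informal statement for any $c<1/80$. We have not optimized this exponent.

*Proof.* Set

$$K=d^2,\quad R=6(d+1)K^2,\quad \omega=R^{-3},\quad B=3R^4,\quad \kappa=\tfrac12R^{-2d},\quad \delta=2^{-d-1}.$$

For large $d$ we have $2^{-K}B/\omega\le\kappa^2$. Also, $C^d\kappa\to0$ as $d\to\infty$, for every constant $C$. Since $B=O(d^{20})$, we may choose $c_1$ so that $\gamma\le1/(32B^4)$.

**Step 1: Realizing a power series.** For a real odd power series $p=\sum p_{\mathbf k}z^{\mathbf k}$ in $z=(z_0,\dots,z_d)$, put $\|p\|_R=\sum|p_{\mathbf k}|R^{|\mathbf k|}$. Let $\mathcal D$ be the complex polydisc $\max_i|z_i|\le3$. Let $\mathcal C$ be the real cube $\max_i|\xi_i|\le1/(6(d+1))$. We claim that there are finitely supported measures $\mu_p$ on $\mathcal C$, linear in $p$, with

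$$\|\mu_p\|\le\|p\|_R,\qquad \Big|\int\tanh(z\cdot\xi)\,d\mu_p(\xi)-p(z)\Big|\le2^{-K}\|p\|_R\quad\text{on }\mathcal D.\tag{6}$$

It suffices to treat a monomial $z^{\mathbf k}$ of odd degree $k$. If $k>K$, use the zero measure, since $3^k\le2^{-K}R^k$.

Let $k\le K$. By Markov's inequality, every polynomial $P$ of degree at most $K$ satisfies $\max_{\mathcal C}|\partial_iP|\le R\max_{\mathcal C}|P|$. The functional $P\mapsto\partial^{\mathbf k}P(0)$ therefore has norm at most $R^k$. The dual unit ball of this finite-dimensional space is the convex hull of the signed point evaluations. So the functional is represented by a finitely supported measure of total variation at most $R^k$.

Divide this measure by $\tanh^{(k)}(0)$, which is a nonzero integer. The resulting measure integrates the degree-$K$ Taylor polynomial of $\xi\mapsto\tanh(z\cdot\xi)$ to exactly $z^{\mathbf k}$. The Taylor coefficients of $\tanh$ have modulus at most one, and $|z\cdot\xi|\le\frac12$. The Taylor remainder is thus at most $2^{-K}$, which proves (6).

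**Step 2: A family of potentials.** For a power series in one variable $t$, let $\|\cdot\|_1$ be the sum of the moduli of its coefficients. Choose $0<t_1<\dots<t_m$, and put

$$Q(t)=t^2\prod_{j=1}^m(t^2-t_j^2)^2 .$$

Take the $t_j$ so small that

$$\|Q-t^{4m+2}\|_1\le\frac12,\qquad (1+B^2)\sum_j(t_j/\omega)^2<\min\Big(\tau^2,\frac1{8B^2}\Big).\tag{7}$$

Let $\mathcal K$ be the compact convex set of real even polynomials $b$ with $\deg b<4m+2$, $b(0)=0$ and $\|b\|_1\le\kappa/2$. For $b\in\mathcal K$, write

$$\kappa Q(t)-b(t)=\sum_{n\text{ odd},\ n<2^d}T_n\,t^{n+1},\qquad\text{so that}\quad\sum_n|T_n|\le2\kappa .$$

The greedy algorithm writes each $n<2^d$ as $\sum_{i=1}^dk_i(n)(2^i-1)$ with $k_i(n)\in\{0,1,2\}$. The digit sum is at most $2d$ and has the parity of $n$. Hence

$$\varphi_b(z)=\sum_nT_n\prod_{i=1}^dz_i^{k_i(n)}$$

is odd. It satisfies $\|\varphi_b\|_R\le1$, and $|\varphi_b|\le2\cdot9^d\kappa$ on $\mathcal D$.

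For $w=(w_0,\dots,w_d)$, put $z=(\omega w_0,w_1,\dots,w_d)$ and

$$G=(1,z_1^2,\dots,z_{d-1}^2),\qquad u=\big(\sqrt{1-\omega^2\,G\cdot G},\ \omega G\big).$$

Then $u\cdot u=1$. Consider the odd power series

$$p_b=w\cdot u-\omega\varphi_b=\omega^{-1}z_0\sqrt{1-\omega^2\,G\cdot G}+\omega\sum_{i=1}^dz_iG_i-\omega\varphi_b .$$

Since $\|\omega^2G\cdot G\|_R\le d/R^2\le\frac12$, the square root has norm at most $2$. So $\|p_b\|_R\le2R^4+d+1\le B$.

Let $\nu_b$ be the image of $\mu_{p_b}$ under $\xi\mapsto x=(\omega\xi_0,\xi_1,\dots,\xi_d)$, so that $w\cdot x=z\cdot\xi$. It is supported in the unit ball, and $\|\nu_b\|\le B$. By (6),

$$g_{\nu_b}(w)=w\cdot u-\omega(\varphi_b+\mathcal E_b)(z),$$

where $\mathcal E_b$ is odd and holomorphic, depends affinely on $b$, and satisfies $|\mathcal E_b|\le\kappa^2$ on $\mathcal D$. With $t=\omega a$ and $\zeta=w-au$, the potential becomes

$$V_{\nu_b}=\tfrac12\,\zeta\cdot\zeta+\Phi_b(t,\zeta),\qquad \Phi_b=t\,(\varphi_b+\mathcal E_b)(z).$$

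**Step 3: Reduction to one variable.** For fixed $t$, the change of variables $w\mapsto\zeta$ has the explicit inverse

$$z_1=t+\zeta_1,\qquad z_{i+1}=tz_i^2+\zeta_{i+1},\qquad z_0=t\sqrt{1-\omega^2\,G\cdot G}+\omega\zeta_0 .$$

Let $|t|\le1+\delta$ and $|\zeta|\le\delta$. Induction gives $|z_i|\le(1+\delta)^{2^{i+1}-2}<3$ for $1\le i\le d$, and then $|z_0|<3$. So $\Phi_b$ is holomorphic on this region, with $|\Phi_b|\le\eta:=5\cdot9^d\kappa$.

At $\zeta=0$ we have $z_i=t^{2^i-1}$ for $i\ge1$. By the choice of digits,

$$\big|\Phi_b(t,0)-(\kappa Q(t)-b(t))\big|\le2\kappa^2.\tag{8}$$

On $|\zeta|\le\delta/2$, Cauchy's estimates give $|\nabla_\zeta\Phi_b|\le2\eta/\delta$ and $\|\nabla^2_\zeta\Phi_b\|\le16\eta/\delta^2$. For large $d$ we have $\eta\le\delta^2/32$, so $\zeta\mapsto-\nabla_\zeta\Phi_b$ is a $\frac12$-contraction of this ball. Its fixed point $\zeta_b(t)$ has norm at most $2\eta/\delta$. It is holomorphic in $t$, real for real $t$, and continuous in $b$, uniformly in $t$.

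This fixed point is a critical point of $V_{\nu_b}(a,\cdot)$. Write its critical value as

$$v_b(t)=\tfrac12\,\zeta_b\cdot\zeta_b+\Phi_b(t,\zeta_b)=\kappa Q(t)-b(t)+e_b(t).$$

By (8), $|e_b|\le2\kappa^2+6\eta^2/\delta^2$ on $|t|\le1+\delta$. Cauchy's estimates on the coefficients give, for an absolute constant $C$ and large $d$,

$$\|e_b\|_1\le(1+\delta^{-1})\,(2\kappa^2+6\eta^2/\delta^2)\le C^d\kappa^2\le\kappa/4 .\tag{9}$$

The same estimates show that $b\mapsto e_b$ is continuous in $\|\cdot\|_1$. Finally, $\Phi_b(-t,-\zeta)=\Phi_b(t,\zeta)$ and $\Phi_b(0,\zeta)=0$. Hence $e_b$ is real and even, with $e_b(0)=0$.

**Step 4: Correcting the error.** Consider pairs $(q,s)$, where $q$ is a real even series and $s$ is a real even polynomial of degree less than $4m+2$. Give them the norm $\|q\|_1+\|s\|_1$. The map $(q,s)\mapsto t^{4m+2}q+s$ is an isometry onto the real even series of finite norm. By (7), the map $(q,s)\mapsto Qq+s$ differs from it by an operator of norm at most $\frac12$. It is therefore invertible, with inverse of norm at most $2$. By (9),

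$$e_b=Q\,q_b+s_b,\qquad \|q_b\|_1+\|s_b\|_1\le\kappa/2 .$$

Since $Q(0)=e_b(0)=0$, we have $s_b(0)=0$. Thus $b\mapsto s_b$ maps $\mathcal K$ continuously into itself. Brouwer's theorem gives $b$ with $s_b=b$. For this $b$,

$$v_b(t)=Q(t)\,\big(\kappa+q_b(t)\big),\qquad \kappa+q_b(t)\ge\kappa/2\quad\text{on }[-1,1].\tag{10}$$

Write $\nu=\nu_b$ and $V=V_\nu$. On the real line, $|\tanh'|\le1$ and $|\tanh''|\le1$. So $V(a,\cdot)$ is strictly convex on $\mathbb R^{d+1}$ whenever $|a|\le1/(2B)$. The critical point $w(a)$ from Step 3 is then its unique minimizer, the minimum is $v_b(\omega a)$, and $|w(a)|\le B|a|$.

Put $a_j=t_j/\omega$ and $\vartheta_j=(a_j,w(a_j))$. By (7), $|\theta^*|^2<\min(\tau^2,1/(8B^2))$. By (10) and the evenness of $V$,

$$V\ge0\ \text{ on the slab }|a|\le\frac1{2B},\quad\text{with equality exactly at }0,\pm\vartheta_1,\dots,\pm\vartheta_m.\tag{11}$$

Each $\vartheta_j$ is an interior minimum, so $a_j=g_\nu(w(a_j))$. Then $V(\vartheta_j)=0$ gives $|w(a_j)|=a_j$. The neurons therefore have distinct nonzero norms.

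**Step 5: The task.** The functions $x\mapsto\tanh(w(a_j)\cdot x)$ are linearly independent on the unit ball. Indeed, along a generic line their slopes have distinct nonzero moduli, and their odd Taylor coefficients form a Vandermonde system. Choose $m$ points of the ball on which they remain independent, and let $P'$ be the uniform law on these points. Define

$$x\sim P=\frac12\frac{|\nu|}{\|\nu\|}+\frac12P',\qquad r=\gamma\frac{d\nu}{dP},\qquad y=f_{\theta^*}(x)+r(x).$$

Then $|r|\le2\gamma B$ and $|y|\le\frac12|\theta^*|^2+2\gamma B\le1$, so this is a task.

For every network $\theta$ with neurons $\theta_i=(a_i',w_i')$, we have $\mathbb E[rf_\theta]=\gamma\sum_ia_i'\,g_\nu(w_i')$. Expanding the square, and using that $V$ vanishes at the neurons of $\theta^*$, gives

$$L(\theta)-L(\theta^*)=\frac12\,\mathbb E\,(f_\theta-f_{\theta^*})^2+\gamma\sum_iV(\theta_i).\tag{12}$$

Suppose $L(\theta)\le L(\theta^*)$. Then

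$$|\theta|^2\le\frac2\gamma L(\theta^*)\le4\gamma B^2+|\theta^*|^2\le\frac1{4B^2}.$$

Every neuron of $\theta$ thus lies in the slab of (11), and every term on the right of (12) must vanish. So each neuron is $0$ or some $\pm\vartheta_j$, and $f_\theta=f_{\theta^*}$ on the support of $P'$. The neurons $\vartheta_j$ and $-\vartheta_j$ compute the same function. By linear independence, exactly one neuron equals $\pm\vartheta_j$ for each $j$. Conversely, every such network has loss $L(\theta^*)$. ∎

### A.6 Proof of Theorem 4

Use Section A.1 with $B=2/\gamma$, so that $\rho$ is a constant multiple of $\gamma$. Constants below depend only on $\sigma$. By (2), at most $C\gamma^{-3}$ neurons have $|a_i|>\rho/4$.

The remaining distinct neurons are $\vartheta(\alpha_1),\dots,\vartheta(\alpha_l)$, where $\vartheta(a)=(a,w_\nu(a))$ and the $\alpha_j\in[-\rho/4,\rho/4]$ are distinct zeros of $h_\nu$. We may assume $l\ge2$. Choose a unit vector $c\in\mathbb R^l$ with $\sum_jc_j\alpha_j^k=0$ for $0\le k\le l-2$. Let $X$ be the parameter direction that moves one copy of $\vartheta(\alpha_j)$ by $c_j\vartheta'(\alpha_j)$, for each $j$. Then $|X|\ge1$.

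Differentiating $\nabla V_\nu(\vartheta(a))=(h_\nu(a),0)$ gives $\vartheta'\cdot\nabla^2V_\nu\,\vartheta'=h_\nu'$. Put $\psi_x(a)=a\,\sigma(w_\nu(a)\cdot x)$. Then

$$\lambda\le X\cdot\nabla^2L\,X=\gamma\sum_jc_j^2\,h_\nu'(\alpha_j)+\mathbb E\Big(\sum_jc_j\,\psi_x'(\alpha_j)\Big)^2 .$$

By (5) and Cauchy's estimate, $|h_\nu'(\alpha_j)|\le(8A/\rho)(4/5)^l$. For the second term, $|\psi_x|\le\rho S$ on $|a|\le\rho$. Expanding $\psi_x'$ at zero and using the choice of $c$ gives

$$\Big|\sum_jc_j\,\psi_x'(\alpha_j)\Big|\le S\sqrt l\sum_{k\ge l-1}(k+1)\,4^{-k}\le C\,2^{-l}.$$

Hence $\lambda\le C\gamma^{-1}(4/5)^l$, and so $l\le C\log\big(C/(\gamma\lambda)\big)$. Adding the $C\gamma^{-3}$ large neurons proves the theorem. ∎
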